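# Timestepping for nonlinear equations with problem-independent preconditioners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the explicit Euler iteration $x_{i+1}=x_i+H_if(x_i)$ for $f(x)=0$ in $\mathbb R^n$, with matrices $H_i$ that are fixed before $f$ is known. For every $n$ there is one sequence of *diagonal* matrices, tending to zero, for which every zero with nonsingular Jacobian of every $C^2$ map is locally attracting. The same sequence solves every nonsingular linear system from every starting point. No bounded sequence has these properties for the mixed Euler method or the trapezoidal rule.

If off-diagonal entries are allowed, one sequence gives convergence from almost every starting point for all solvable systems that obey a given bound on the Jacobian and satisfy smoothness, coercivity and nondegeneracy conditions. These are existence results; with diagonal matrices the worst-case number of steps is at least exponential in $n$.

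## §1 Introduction

Let $f\in C^2(\mathbb R^n\to\mathbb R^n)$ have Jacobian $J$, and consider the equation

$$f(x^*)=0. \tag{1.1}$$

We call $x^*$ *regular* if $J(x^*)$ is nonsingular. One way to compute $x^*$ is to make it a stable rest point of

$$\dot x=M(x)f(x) \tag{1.2}$$

and to integrate until the solution has settled. Kramer and Mattheij [7] do this with the mixed Euler method

$$x_{i+1}=x_i+h_iM(x_i)f(x_{i+1}), \tag{1.3}$$

while Boggs [2] had used the trapezoidal rule. The theory in [7] requires the logarithmic norm of $MJ$ to be negative. Davidenko's choice $M=-J^{-1}$ achieves this, but it needs the Jacobian and breaks down where $J$ is singular. Other preconditioners are left in [7] to be designed problem by problem. This raises the question of how much the preconditioner has to know about $f$. The diagonal case is of particular interest, since it amounts to giving each equation its own stepsize.

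The classical answers all use information about the problem. Fisher and Fuller [4] stabilize $J$ by a diagonal matrix, which depends on $J$, provided the leading principal minors are nonzero. Mårtensson [10] gives a finite list of matrices, one of which stabilizes any given nonsingular $J$; the right one has to be found by monitoring the solution. Saari and Simon [12] show that an autonomous process which is to work for all problems needs nearly the whole Jacobian.

Time dependence is known to help. Time-varying controllers can stabilize a known decentralized system [1], and periodic controllers with an internal state can stabilize families of systems [6], [11]. Extremum seeking does without the Jacobian by adding probing signals [13], and transpose-free descent methods do so by storing residuals and forming inner products [9].

Closest to the present paper is the work of Shugart and Altschuler [14]. They show that prescribed stepsizes of both signs make gradient descent-ascent converge on smooth convex-concave problems. Their mechanism, which we also use, is that a step followed by its negative leaves a second order term.

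We show that the preconditioner need not know anything about $f$. There are real numbers $d_{i,k}$, depending only on $n$, such that

$$x_{i+1,k}=x_{i,k}+d_{i,k}\,f_k(x_i),\qquad k=1,\dots,n, \tag{1.4}$$

converges locally to every regular zero of every $f\in C^2$. The iteration uses no derivatives and no earlier iterates, and each unknown sees only its own residual. No symmetry, definiteness or condition on proper minors is assumed. The effect is due to the discretization error of the explicit method: it is absent from the differential equation and has the wrong sign in (1.3).

These obstructions are proved in §2. The linear problem, which is the core of the paper, is solved in §3, and §4 deduces the statement about (1.4). In §5 we allow off-diagonal entries and obtain, under further assumptions on $f$, convergence from almost every starting point. The amount of work is discussed in §6.

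## §2 Preconditioners that depend on time only

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho$ for the spectral radius. Combining stepsize and preconditioner into one real matrix $H_i$, we consider

$$x_{i+1}=x_i+H_i\big((1-\theta)f(x_i)+\theta f(x_{i+1})\big). \tag{2.1}$$

The values $\theta=0,\frac12,1$ give explicit Euler, the trapezoidal rule and mixed Euler.

**2.2 Definition**

A sequence $\{H_i\}$ is *universal* for (2.1) if every regular zero $x^*$ of every $f\in C^2(\mathbb R^n\to\mathbb R^n)$ has a neighbourhood of starting points $x_0$ from which $x_i\to x^*$.

For linear $f$ the starting points that lead to $0$ form a subspace. This can be all of $\mathbb R^n$ only if the determinant of the solution operator tends to zero.

**2.3 Property**

**a** Let $M(t)$ be locally integrable. For at least one of $f(x)=x$ and $f(x)=-x$, the solutions of $\dot x=M(t)f(x)$ that tend to $0$ start in a proper subspace.

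**b** If $\frac12\le\theta\le1$, no bounded sequence is universal for (2.1).

**Proof**

**a** By Liouville's formula the determinants of the two solution operators have product $1$.

**b** Choose $\lambda>0$ with $\lambda\|H_i\|\le1/(2\sqrt n)$ for all $i$. Take $f(x)=\lambda Qx$, where $Q$ is a signed permutation matrix. With $B=\lambda H_i$, the logarithm of the determinant of step $i$ is

$$\sum_{k\ge1}c_k\operatorname{tr}\big((BQ)^k\big),\qquad c_k=\frac{\theta^k-(\theta-1)^k}{k}.$$

Average over all $Q$. The odd terms cancel, and $0\le c_{2m}\le c_2$. The average of $\operatorname{tr}((BQ)^2)$ is $\|B\|_F^2/n$, while

$$\sum_{m\ge2}\big|\operatorname{tr}((BQ)^{2m})\big|\le\|B\|_F^2\sum_{m\ge2}\|B\|^{2m-2}\le\frac{\|B\|_F^2}{3n}.$$

So the average is nonnegative. After any number of steps, the solution operator therefore has determinant at least $1$ for some $Q$. One of the finitely many $Q$ occurs infinitely often. □

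From now on $\theta=0$. Scalar stepsizes are not enough when $n\ge2$, because they cannot damp a purely imaginary eigenvalue of $J$. Diagonal matrices of one sign fail for $J=I$ or for $J=-I$. The next example shows what is gained when both restrictions are dropped.

**2.4 Example**

Let $f(x)=Jx$ with

$$J=A_1+A_2,\qquad A_1=\begin{pmatrix}0&b\\0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0\\c&0\end{pmatrix},\qquad bc\ne0 .$$

For diagonal $D$ the matrix $DJ$ has trace zero, so no diagonal preconditioner makes the differential equation asymptotically stable. However, three Euler steps with diagonal matrices give

$$(I-sA_1)(I+sA_1+tA_2)(I-tA_2)=\operatorname{diag}(1-stbc,\;1).$$

Use $(s,t)=(h,h)$, then $(h,-h)$, and repeat with the indices interchanged. The twelve steps multiply $x$ by $1-h^4b^2c^2$. For small $h$ this is a damped Newton step, whatever the signs of $b$ and $c$.

## §3 The linear problem

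**3.1 Theorem**

Let $\mathcal J$ be a compact set of nonsingular real $n\times n$ matrices and let $\eta>0$. There are diagonal matrices $D_1,\dots,D_m$ with $\|D_i\|\le\eta$ such that

$$\|(I+D_mJ)\cdots(I+D_1J)\|\le\tfrac12\qquad\text{for all }J\in\mathcal J.$$

The proof is an induction on the order of the smallest nonzero principal minor. Such a minor yields damping in one direction (Lemma 3.5), which can be spread over all directions (Lemma 3.6). A convexity argument then makes the result uniform in $J$ (Lemma 3.8).

After rescaling we may assume that $\|J\|\le1$ and $|\det J|\ge\delta>0$ on $\mathcal J$, and that $\eta\le\frac12$. The diagonal blocks of reducible matrices have to be treated as well. So let $\mathcal K$ be the disjoint union, over all nonempty $V\subset\{1,\dots,n\}$, of the compact sets

$$\{J\in\mathbb R^{V\times V}:\ \|J\|\le1,\ |\det J|\ge\delta\}.$$

For $J\in\mathbb R^{V\times V}$ and $D=\operatorname{diag}(d_1,\dots,d_n)$ we read $DJ$ as $D_{VV}J$. Put $A_k=E_kJ$, where $E_k=e_ke_k^T$. For nonempty $S$, let $\Delta_S=\det J_{SS}$ if $S\subset V$ and $\Delta_S=0$ otherwise. Then

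$$\det(I+DJ)=1+\sum_{S\ne\emptyset}\Delta_S\prod_{k\in S}d_k . \tag{3.2}$$

We regard $A_k$, $\Delta_S$ and similar expressions as functions of $J$. A *word* is a finite, possibly empty, product of functions $I+DJ$, with $D$ constant and diagonal and $\|D\|\le\eta$. Define the compact sets

$$\mathcal K_\ell=\{J\in\mathcal K:\ \Delta_S(J)=0\text{ whenever }0<|S|<\ell\}.$$

Thus $\mathcal K_1=\mathcal K\supset\mathcal J$ and $\mathcal K_{n+1}=\emptyset$.

We need two facts about reducibility. First, a simultaneous permutation of rows and columns brings $J\in\mathcal K_\ell$ into block triangular form with irreducible diagonal blocks $J'$; blocks of order one count as irreducible. Each block has norm at most $1$, so each has determinant of modulus at least $\delta$ and belongs to $\mathcal K_\ell$. For every word $W$,

$$\rho(W(J))=\max_{J'}\rho(W(J')). \tag{3.3}$$

Second, if $J$ is irreducible, the matrices $A_k(J)$ have no nontrivial common invariant subspace. Indeed, such a subspace is invariant under $J=\sum A_k$, hence under $J^{-1}$ and under every $E_k$. It is therefore a coordinate subspace invariant under $J$.

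Now fix $\ell\le n$. Let $\Sigma$ be the set of uniform limits of words on $\mathcal K_\ell$. It is closed under multiplication, and (3.3) holds for its elements by continuity. Among the continuous matrix functions on $\mathcal K_\ell$ define

$$\mathcal C=\{X:\ e^{tX}\in\Sigma\text{ for all }t\ge0\},\qquad \mathfrak g=\mathcal C\cap(-\mathcal C).$$

This construction and the next lemma are standard in geometric control (cf. [5]). The use of commutators and polynomial approximation to steer a family of systems at once comes from ensemble control (cf. [8]).

**3.4 Lemma**

**a** If $W(t)\in\Sigma$ for small $t>0$ and $W(t)=I+tX+o(t)$ uniformly on $\mathcal K_\ell$, then $X\in\mathcal C$.

**b** $\mathcal C$ is a closed convex cone, and $\mathfrak g$ is a closed Lie algebra containing all $A_k$.

**c** If $X\in\mathfrak g$ and $C\in\mathcal C$, then $e^XCe^{-X}\in\mathcal C$.

**Proof**

Part **a** follows from $W(t/N)^N\to e^{tX}$. For **b**, apply **a** to

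$$e^{tX}e^{tY},\qquad e^{\sqrt tX}e^{\sqrt tY}e^{-\sqrt tX}e^{-\sqrt tY},\qquad I\pm tA_k,$$

and use that $\Sigma$ is closed. For **c**, note that $\exp(te^XCe^{-X})=e^Xe^{tC}e^{-X}$. □

**3.5 Lemma**

Let $|S|=\ell$. There is an $R\in\mathfrak g$, of rank at most one at every $J\in\mathcal K_\ell$, such that

$$q:=\operatorname{tr}R=\eta^{\ell-1}\Delta_S\qquad\text{and}\qquad -qR\in\mathcal C .$$

**Proof**

For $U\subset\{1,\dots,n\}$ put $F_U=I+\eta\sum_{j\in U}A_j$. Let $|U|<\ell$ and $k\notin U$. Then $\det F_U=1$ by (3.2). The function $R=A_kF_U^{-1}$ has rank at most one, so $R^2=(\operatorname{tr}R)R$. Moreover

$$I+tR=(F_U+tA_k)F_U^{-1}.$$

Taking determinants and using (3.2) gives $\operatorname{tr}R=\eta^{|U|}\Delta_{U\cup\{k\}}$. If $F_U^{-1}\in\Sigma$, the same identity shows that $I+tR\in\Sigma$ for $|t|\le\eta$.

We claim that $F_U^{-1}\in\Sigma$ whenever $|U|<\ell$. This is clear for $U=\emptyset$. If it holds for $U$, and $|U|+1<\ell$, then $R^2=0$ and

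$$F_{U\cup\{k\}}^{-1}=F_U^{-1}(I-\eta R)\in\Sigma .$$

The claim follows by induction.

Finally write $S=U\cup\{k\}$ with $|U|=\ell-1$. Apply Lemma 3.4a to $I\pm tR$ and to $(I+\sqrt tR)(I-\sqrt tR)=I-tqR$. □

**3.6 Lemma**

Let $|S|=\ell$. There is a $C_S\in\mathcal C$ whose eigenvalues are real and nonpositive at every $J\in\mathcal K_\ell$. They are all negative if $J$ is irreducible and $\Delta_S(J)\ne0$.

**Proof**

*Step 1: square-zero elements of $\mathfrak g$.* Take $R$ and $q$ from Lemma 3.5. Let $B_1,\dots,B_r\in\mathfrak g$ be the functions $R,A_1,\dots,A_n$ together with their iterated commutators of length at most $n^2$. At each $J$ their values span the Lie algebra $\mathfrak h$ generated by $R(J)$ and the $A_k(J)$, since $\dim\mathfrak h\le n^2$.

From $R^2=qR$ we obtain

$$[R,[R,[R,B]]]=q^2[R,B].$$

Hence, for $B\in\mathfrak g$, both $\varphi(q^2)[R,B]$ and $\varphi(q^2)[R,[R,B]]$ lie in $\mathfrak g$ for every polynomial $\varphi$. By Weierstrass' theorem this extends to continuous $\varphi$. In particular

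$$B_a^\pm:=\tfrac12\big(|q|\,[R,[R,B_a]]\pm q^2[R,B_a]\big)\in\mathfrak g .$$

These functions vanish where $q=0$. At a point with $q\ne0$ write $R=q\Pi$, where $\Pi=uv^T$ and $v^Tu=1$, and put

$$\xi_a=|q|^3(I-\Pi)^TB_a^Tv,\qquad \zeta_a=|q|^3(I-\Pi)B_au .$$

Then $\xi_a^Tu=0$ and $v^T\zeta_a=0$. We have

$$[\Pi,B]=\Pi B(I-\Pi)-(I-\Pi)B\Pi,\qquad [\Pi,[\Pi,B]]=\Pi B(I-\Pi)+(I-\Pi)B\Pi,$$

and therefore

$$(B_a^+,B_a^-)=\begin{cases}(u\xi_a^T,\ \zeta_av^T)&\text{if }q>0,\\ (\zeta_av^T,\ u\xi_a^T)&\text{if }q<0.\end{cases}$$

So each $B_a^\pm$ has rank at most one and square zero. With $g_{ab}=\operatorname{tr}(B_a^+B_b^-)$ it follows that

$$Y_a:=\sum_bg_{ab}B_b^-=-\tfrac12\sum_b[B_b^-,[B_b^-,B_a^+]]\in\mathfrak g .$$

*Step 2: definition of $C_S$.* Put $\gamma_a=\sum_bg_{ab}^2$. Choose a constant $\varepsilon>0$ with $\varepsilon^2\gamma_a<1$ on $\mathcal K_\ell$ for all $a$. Let $Q_{a,s}=e^{-sB_a^+}e^{sY_a}$ and

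$$C_S=\tfrac12\sum_{a=1}^r\ \sum_{s=\pm\varepsilon}Q_{a,s}(-qR)Q_{a,s}^{-1}.$$

By Lemma 3.4, $C_S\in\mathcal C$. It vanishes where $q=0$.

If $q>0$, put $w_a=\sum_bg_{ab}\zeta_b$. Then $Q_{a,s}=(I-su\xi_a^T)(I+sw_av^T)$ and

$$Q_{a,s}\Pi Q_{a,s}^{-1}=\big((1-s^2\gamma_a)u+sw_a\big)(v+s\xi_a)^T .$$

If $q<0$, put $w_a=\sum_bg_{ab}\xi_b$. Then $Q_{a,s}=(I-s\zeta_av^T)(I+suw_a^T)$ and

$$Q_{a,s}\Pi Q_{a,s}^{-1}=(u-s\zeta_a)\big((1-s^2\gamma_a)v-sw_a\big)^T .$$

The terms odd in $s$ cancel in the sum. Since $g_{ab}=\xi_a^T\zeta_b$ in the first case and $g_{ab}=\xi_b^T\zeta_a$ in the second, both cases give

$$C_S=-q^2\Big(\sum_a(1-\varepsilon^2\gamma_a)\,\Pi+\varepsilon^2Z\,\Xi\Big),\qquad Z=\sum_a\zeta_a\zeta_a^T,\quad \Xi=\sum_a\xi_a\xi_a^T . \tag{3.7}$$

The matrix $Z\Xi$ annihilates $u$ and has its range in $v^\perp$. Thus $C_S$ preserves the splitting $\mathbb Ru\oplus v^\perp$. It is a negative scalar on $\mathbb Ru$ and equals $-q^2\varepsilon^2Z\Xi$ on $v^\perp$. A product of two positive semidefinite matrices has real nonnegative eigenvalues. This proves the first assertion.

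*Step 3: the irreducible case.* Let $J$ be irreducible and $q(J)\ne0$. Since $R(J)\in\mathfrak h$, the space $\mathfrak hu$ is spanned by $u$ and the $\zeta_a$. Also $\zeta_av^T\in\mathfrak h$, so for $B\in\mathfrak h$

$$B\zeta_a=[B,\zeta_av^T]u+(v^TBu)\zeta_a\in\mathfrak hu .$$

Hence $\mathfrak hu$ is invariant under $\mathfrak h$, in particular under all $A_k(J)$, and is the whole space. So the $\zeta_a$ span $v^\perp$. The same argument for the transposed matrices shows that the $\xi_a$ span $u^\perp$.

If $Z\Xi z=0$, then $\Xi z\in\mathbb Rv\cap u^\perp=\{0\}$, and so $z\in\mathbb Ru$. Thus $Z\Xi$ is nonsingular on $v^\perp$. □

**3.8 Lemma**

Let $K\ge0$ and let $W_N\in\Sigma$, $N\ge1$, satisfy

$$\|W_N(J)\|\le e^{KN},\qquad\limsup_{N\to\infty}\rho(W_N(J))^{1/N}\le\tfrac12$$

at every $J\in\mathcal K_\ell$. Then some word has norm at most $\frac12$ on all of $\mathcal K_\ell$.

**Proof**

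For a matrix $W$ of order at most $n$ and $p\ge n$, expansion of the Schur form gives

$$\|W^p\|\le\sum_{j<n}\binom pj\rho(W)^{p-j}(2\|W\|)^j .$$

Fix an integer $p$ with $(p-n)\log2>nK+1$ and put

$$\psi_N=\max\big(-1,\ N^{-1}\log\|W_N^p\|\big).$$

These functions are continuous, uniformly bounded and converge pointwise to $-1$. By dominated convergence they converge weakly in $C(\mathcal K_\ell)$.

Mazur's theorem states that the weak limit of a sequence is a norm limit of convex combinations of its terms. So there are finitely many $\lambda_N\ge0$, which we may take rational, with $\sum\lambda_N\psi_N<-\frac12$ on $\mathcal K_\ell$.

Choose an integer $s\ge4$ for which all $s\lambda_N/N$ are integers. Then $W=\prod_N(W_N^p)^{s\lambda_N/N}$ belongs to $\Sigma$, and

$$\|W\|\le\exp\Big(s\sum\lambda_N\psi_N\Big)\le e^{-2}.$$

Any word close enough to $W$ has the required property. □

**Proof of Theorem 3.1**

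We show for $\ell=n+1,n,\dots,1$ that some word has norm at most $\frac12$ on $\mathcal K_\ell$. For $\ell=n+1$ there is nothing to prove. Let $W_0$ be such a word for $\mathcal K_{\ell+1}$. On $\mathcal K_\ell$ put

$$W_N=\Big(\prod_{|S|=\ell}e^{N^2C_S}\Big)W_0^N\in\Sigma ,$$

with the factors in any fixed order.

A matrix $C$ of order at most $n$ with nonpositive eigenvalues satisfies $\|e^{tC}\|\le\sum_{j<n}(2t\|C\|)^j/j!$ for $t\ge0$, again by the Schur form (cf. [15]). So the exponential factors are bounded by a polynomial in $N$, uniformly on $\mathcal K_\ell$. Hence $\|W_N\|\le e^{KN}$ for some $K$.

Let $J\in\mathcal K_\ell$ be irreducible.

- If $J\in\mathcal K_{\ell+1}$, then $\|W_0(J)^N\|\le2^{-N}$.
- Otherwise $\Delta_S(J)\ne0$ for some $S$ with $|S|=\ell$. By Lemma 3.6 the corresponding factor is $O(e^{-\alpha N^2})$ for some $\alpha=\alpha(J)>0$.

In both cases $\limsup\rho(W_N(J))^{1/N}\le\frac12$. By (3.3) this extends to reducible $J$, and Lemma 3.8 completes the induction. □

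## §4 Local convergence of the iteration

We return to the nonlinear iteration

$$x_{i+1}=x_i+H_if(x_i). \tag{4.1}$$

From here on a word is a finite list of matrices, to be used in (4.1) in succession.

**4.2 Theorem (universal stepsizes)**

**a** Let $\mathcal J$ be a compact set of nonsingular matrices and let $\eta>0$. There is a periodic sequence of diagonal matrices, of norm at most $\eta$, for which every zero $x^*$ of every $f\in C^2$ with $J(x^*)\in\mathcal J$ is locally exponentially stable.

**b** For every $n$ there is a sequence of diagonal matrices $H_i\to0$ for which every regular zero of every $f\in C^2(\mathbb R^n\to\mathbb R^n)$ is stable and locally attracting. If $f(x)=Ax-b$ with $A$ nonsingular, then $x_i\to A^{-1}b$ for every $x_0$.

**Proof**

**a** Repeat the word of Theorem 3.1. The map formed by one period fixes $x^*$, and its derivative there has norm at most $\frac12$.

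**b** For $k\ge1$ apply Theorem 3.1 with $\eta=1/k$ to the set of $J$ with $\|J\|\le k$ and $\|J^{-1}\|\le k$. Using the resulting word twice, we obtain a word $w_k$, of length $m_k$ say, whose product has norm at most $\frac14$ on that set.

Put $r_k=9^{-m_k}/(4k)$, and choose $N_k\ge1$ with $2^{-N_k}r_k\le r_{k+1}$. Stage $k$ of the sequence consists of $N_k$ copies of $w_k$.

Let $x^*$ be a regular zero of $f$ and $J=J(x^*)$. For all $k$ beyond some $k_0$ we have $\|J\|\le k$, $\|J^{-1}\|\le k$ and

$$\|f(x^*+z)-Jz\|\le k\|z\|^2\qquad\text{for }\|z\|\le1 .$$

A step of stage $k$ then maps an error $z$ with $\|z\|\le1$ to $(I+H_iJ)z+e$, where $\|I+H_iJ\|\le2$ and $\|e\|\le\|z\|^2$. In particular the error is at most tripled.

Suppose $w_k$ starts with $\|z\|\le r_k$. All its errors are then at most $3^{m_k}r_k\le1/k$, and the last one is at most

$$\tfrac14\|z\|+\sum_{j<m_k}2^{m_k-1-j}9^j\|z\|^2\le\tfrac14\|z\|+9^{m_k}\|z\|^2\le\tfrac12\|z\| .$$

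So if stage $k$ starts within $r_k$ of $x^*$, it stays within $1/k$ of $x^*$, and stage $k+1$ starts within $r_{k+1}$.

Now take any $k>k_0$. By continuity, all iterates up to the start of stage $k$ are within $r_k$ of $x^*$ if $x_0$ is close enough to $x^*$. This gives stability and convergence. For $f(x)=Ax-b$ the errors depend linearly on the initial error, so convergence is global. □

The theorem also determines which sparsity patterns suffice. A matrix has pattern $P\subset\{1,\dots,n\}^2$ if its entries vanish outside $P$.

**4.3 Corollary**

A universal sequence for (4.1) with pattern $P$ exists if and only if $P$ contains all positions $(k,\pi(k))$ of some permutation $\pi$.

**Proof**

If $\pi$ exists, apply Theorem 4.2b to the system $(f_{\pi(1)},\dots,f_{\pi(n)})$.

Otherwise Hall's marriage theorem gives a set $U$ of columns whose positions in $P$ lie in a set $U'$ of rows with $|U'|<|U|$. Choose $V\supset U'$ with $|V|=|U|$, and a permutation matrix $J$ that maps the coordinate subspace $\mathbb R^V$ onto $\mathbb R^U$. For $f(x)=Jx$ and $x_0\in\mathbb R^V$, all increments lie in $\mathbb R^{U'}$. So the components in $V\setminus U'$ never change. □

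**Remarks**

1. The sequence in Theorem 4.2b can be taken rational and computable. Suitable rational words $w_k$ exist by perturbation, and by Tarski's theorem one can decide whether a given rational word is suitable.
2. Suppose $f_k$ is the derivative of a player's payoff with respect to a variable $x_k$ under that player's control. Then (1.4) is gradient play with prescribed learning rates. It converges locally to every regular interior Nash equilibrium, and equally to every other regular zero of $f$.

## §5 Convergence from almost every starting point

We now use *elementary* matrices $he_ke_j^T$, which add a multiple of one residual to one unknown. A *sweep* with parameter $h$ is the word of length $2n^2$ that applies $he_ke_j^T$ and then $-he_ke_j^T$, for all pairs $(j,k)$ in a fixed order. Let $\Psi_h$ be the resulting map.

**5.1 Lemma**

Let $\|J\|\le L$ on $\mathbb R^n$ and let $J$ have Lipschitz constant $\omega$. Let $0<h\le1/(2n^2L)$ and $r=\|f(x)\|$. Then the iterates of a sweep starting at $x$ stay within $3hr$ of $x$, and

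$$\|\Psi_h(x)-x+h^2J(x)^Tf(x)\|\le n^2h^3r\,(L^2+6\omega r).$$

**Proof**

Suppose the pair $(j,k)$ starts at $y$ with $\|y-x\|\le hr$. Then $\|f(y)\|\le2r$, so the intermediate point $y'=y+hf_j(y)e_k$ is within $3hr$ of $x$. The pair ends at

$$y-h\big(f_j(y')-f_j(y)\big)e_k=y-h^2\bar J_{jk}f_j(y)e_k ,$$

where $\bar J_{jk}$ is the mean of $\partial_kf_j$ between $y$ and $y'$.

The net displacement is at most $2h^2Lr\le hr/n^2$. By induction every pair therefore starts within $hr$ of $x$. Finally

$$|\bar J_{jk}f_j(y)-J_{jk}(x)f_j(x)|\le6\omega hr^2+L^2hr,$$

and we sum over the $n^2$ pairs. □

So sweeps follow the gradient flow of $\phi=\frac12\|f\|^2$. That flow may end at a local minimum which is not a zero, and (4.1) has no way to test for this. One sequence nevertheless escapes from all such minima.

**5.2 Theorem**

For every $n$ and $L>0$ there is a sequence of elementary matrices, of norm less than $1/(2L)$, with the following property. Let $f\in C^2$ satisfy $\|J\|\le L$, with $f''$ bounded and Lipschitz continuous on $\mathbb R^n$. Assume that

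(i) $f$ has a zero;

(ii) $\liminf_{\|x\|\to\infty}\|\nabla\phi(x)\|>0$;

(iii) the Hessian of $\phi$ is nonsingular at every critical point of $\phi$.

Then (4.1) converges to a zero of $f$ for almost every $x_0\in\mathbb R^n$.

**Proof**

*Step 1: uniform estimates.* Let $\mathcal F_k$ consist of the $f\in C^2$ such that

- $\|J\|\le L$;
- $\|f(0)\|$, $\sup\|f''\|$ and the Lipschitz constant of $f''$ are at most $k$;
- $\|\nabla\phi(x)\|\ge1/k$ for $\|x\|\ge k$;
- $\|\nabla\phi\|+|\det\nabla^2\phi|\ge1/k$ everywhere.

By the Arzelà–Ascoli the set $\mathcal F_k$ is compact for locally uniform convergence with two derivatives. Each $f$ in the theorem lies in $\mathcal F_k$ for all large $k$.

For $f\in\mathcal F_k$ let $G_t$ be the flow of $-\nabla\phi$. Since $\phi\ge0$, every trajectory meets the ball $\|x\|\le k$, and integration along it gives $\phi(x)\ge(\|x\|-k)/k$. So the sublevel sets of $\phi$ are bounded. The critical points form a finite set $\Gamma$, and every trajectory converges to one of them. By the stable manifold theorem almost every trajectory converges to a local minimum. We need two uniform statements.

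(A) *Given $k,R,\gamma>0$, for all sufficiently large $t$ and all $f\in\mathcal F_k$ the set*

$$\{x:\ \|x\|\le R,\ \|\nabla\phi(G_tx)\|\ge1/k\}$$

*has measure less than $\gamma$.*

For a single $f$, surround each local minimum by a closed ball on which $\|\nabla\phi\|<1/k$ and on whose boundary the flow points strictly inwards. At some time, a compact subset of $\{\|x\|\le R\}$ that omits measure less than $\gamma$ has entered the interiors of these balls. All this persists for nearby $f$, and (A) follows by compactness of $\mathcal F_k$.

(B) *Given $k,R,t,\varepsilon>0$, there is a word with the following property for all $f\in\mathcal F_k$ and $\|x\|\le R$. Its iterates from $x$ stay within $\varepsilon$ of $\{G_sx:0\le s\le t\}$, and the last one is within $\varepsilon$ of $G_tx$.*

Take $N$ sweeps with $h^2=t/N$, where $N$ is large. By Lemma 5.1 this is a one-step method for the gradient flow with stepsize $h^2$ and local error $O(h^3)$. The trajectories lie in a fixed ball, on which all constants are uniform in $f$. So the usual convergence theorem applies.

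*Step 2: the sequence.* List all words of rational elementary matrices of norm less than $1/(2L)$ as $u_1,u_2,\dots$, each word occurring infinitely often. Write $|u_k|$ for the length of $u_k$. A step of norm less than $1/(2L)$ at most doubles $\|f\|$. It is also a homeomorphism of $\mathbb R^n$ whose inverse has Lipschitz constant $2$.

Suppose that stages $1,\dots,k-1$ have been defined and contain $T_k$ steps.

- Choose $R_k$ with $\|x_{T_k}\|\le R_k$ for all $f\in\mathcal F_k$ and $\|x_0\|\le k$.
- Choose $t_k\ge k(k+|u_k|)$ according to (A), with $R=R_k$ and $\gamma=2^{-nT_k-k}$.
- Choose a word $d_k$ according to (B), with $R=R_k$, $t=t_k$ and $\varepsilon=2^{-k-|u_k|}$.

Stage $k$ is $d_k$ followed by $u_k$. Let $y_k$ be the iterate between these two words.

Now fix $f$ as in the theorem. For large $k$, the points $x_0$ with $\|x_0\|\le k$ and $\|\nabla\phi(G_{t_k}x_{T_k})\|\ge1/k$ form a set of measure at most $2^{-k}$. The Borel–Cantelli lemma and (ii) give

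$$\operatorname{dist}(y_k,\Gamma)\to0\qquad\text{for almost every }x_0. \tag{5.3}$$

*Step 3: capture is permanent.* At a zero $\nabla^2\phi=J^TJ$, so all zeros are regular. Choose $\sigma\in(0,1]$ and $\beta$ such that $\|J^{-1}\|\le\beta$ on $\Omega=\{\|f\|<\sigma\}$. For $x\in\Omega$ we then have

$$\|f(G_tx)\|\le e^{-t/\beta^2}\|f(x)\| .$$

Let $k$ be large, depending on $f$ and $x_0$, and suppose $x_{T_k}\in\Omega$. Then $\|f(y_k)\|\le(1+L)2^{-k-|u_k|}$. Throughout $u_k$ the residual is therefore at most $(1+L)2^{-k}<\sigma$, and throughout $d_{k+1}$ it is at most $(1+2L)2^{-k}$.

By induction $f(x_i)\to0$. Since the zeros are finite in number, the sublevel sets are bounded and $x_{i+1}-x_i\to0$, the iterates converge to a zero.

*Step 4: one word maps all of $\Gamma$ into $\Omega$.* The argument resembles the construction of a synchronizing word for an automaton (cf. [3]).

Outside $\Omega$ some $|f_j|$ is at least $\sigma/\sqrt n$. There a single step can realize any displacement of length less than $\sigma/(2L\sqrt n)$ along a coordinate axis. By walking towards a zero we find, for each $c\in\Gamma$, a word $v_c$ that maps a neighbourhood $O_c$ of $c$ into $\Omega$. Let $m$ be the largest length of these words.

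Consider finitely many points, not all in $\Omega$. By (B) some word takes each of them into some $O_c$, and reduces the residual of those in $\Omega$ below $2^{-m}\sigma$. A suitable $v_c$ then brings one more point into $\Omega$, and those that started in $\Omega$ remain there.

Starting from $\Gamma$ and repeating this, we obtain a word $u$ that maps $\Gamma$ into $\Omega$. By continuity we may take $u$ rational, and it maps a neighbourhood of $\Gamma$ into $\Omega$.

Since $u=u_k$ for infinitely many $k$, (5.3) shows that for almost every $x_0$ we have $x_{T_{k+1}}\in\Omega$ for arbitrarily large $k$. Step 3 completes the proof. □

The assumptions allow $\det J$ to change sign and $\|f\|$ to have positive local minima. No assumption is made on the topological degree of $f$.

## §6 The amount of work

If the Jacobian is uniformly invertible, sweeps alone suffice. This gives an explicit sequence of period $2n^2$.

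**6.1 Property**

Let $\|J\|\le L$ and $\|J^{-1}\|\le\beta$ on $\mathbb R^n$, and let $J$ have Lipschitz constant $\omega$. Suppose

$$0<h\le\frac1{4n^2\beta^2L\,(L^2+6\omega\|f(x_0)\|)} .$$

Then each sweep multiplies $\|f\|$ by at most $1-h^2/(2\beta^2)$, and the iterates converge to a zero.

**Proof**

Let $r=\|f(x)\|\le\|f(x_0)\|$ and $z=\Psi_h(x)-x$. Since $\beta L\ge1$, Lemma 5.1 applies. It gives

$$\|z+h^2J^Tf\|\le\frac{h^2r}{4\beta^2L},\qquad \|z\|\le2h^2Lr .$$

Hence

$$\|f(x+z)\|\le\|(I-h^2JJ^T)f\|+\frac{h^2r}{4\beta^2}+2\omega h^4L^2r^2 .$$

The first term is at most $(1-h^2/\beta^2)r$, and the last is at most $h^2r/(4\beta^2)$. The residuals therefore decrease geometrically, and the increments are summable. □

For linear problems with singular values in $[1/\kappa,1]$, one fixed word of at most $64n^6\kappa^6$ elementary steps thus halves every residual. Diagonal steps admit no polynomial bound, whatever their size.

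**6.2 Property**

Let $\kappa\ge1$ and let $D_1,\dots,D_m$ be diagonal. Suppose that $(I+D_mJ)\cdots(I+D_1J)$ has spectral radius at most $\frac12$ for all $J$ with singular values in $[1/\kappa,1]$. Then $m\ge\kappa^n/\pi$.

**Proof**

Let $J$ be a cyclic shift with weights of modulus in $[1/\kappa,1]$. Its proper principal minors vanish, and $q=\det J$ can take any value with $\kappa^{-n}\le|q|\le1$. By (3.2) the determinant of the product is

$$p(q)=\prod_{i=1}^m(1+q\det D_i).$$

So $p(0)=1$, while $|p(q)|\le\frac12$ for $\kappa^{-n}\le|q|\le1$. The maximum $b\ge1$ of $|p|$ on $[-1,1]$ is therefore attained at a point with $|q|<\kappa^{-n}$.

By Bernstein's inequality, the derivative of the trigonometric polynomial $p(\sin\vartheta)$ is bounded by $mb$. Hence

$$\tfrac12b\le mb\arcsin(\kappa^{-n})\le\tfrac\pi2mb\,\kappa^{-n}.$$

□

## Conclusion

To make a regular zero of a $C^2$ map locally attracting, no knowledge of the map is needed. Explicit Euler with one fixed schedule of componentwise stepsizes does this for all such zeros. The mixed Euler method and the trapezoidal rule cannot do so with any bounded schedule. With off-diagonal entries, and under the assumptions of Theorem 5.2, the convergence domain becomes the whole space up to a null set.

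What knowledge of the problem provides is speed. We have no explicit upper bound for the length of the words in Theorem 3.1, and the sequences of Theorems 4.2 and 5.2 are not proposed as practical solvers. It remains open whether diagonal steps alone can give global convergence for all nonlinear maps with bounded and uniformly invertible Jacobian.
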